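\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nsw}{\mathrm{NSW}}
\newcommand{\Reg}{\mathrm{Reg}_{\mathrm{mar}}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\sx}{\mathsf{x}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\allowdisplaybreaks

\title{Learning Nash Social Welfare from Marginals\\ in Adversarial Multi-Agent Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

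\begin{document}
\maketitle

\begin{abstract}
We study Nash social welfare (NSW) maximization in adversarial bandits with $N$ agents and $K$ arms. \citet{zhang} showed that regret against the best fixed lottery is linear here, because bandit feedback reveals the distribution of each arm's utilities but not the dependence between arms. We ask how much welfare can still be guaranteed, and how quickly. Among benchmarks that depend continuously on these marginal distributions, the largest attainable one is the welfare of the best lottery under the worst coupling of the arms, an instance of Rustichini's benchmark. We determine the minimax regret against it for every fixed $N,K\ge2$. After $T$ rounds, it is
\[
\widetilde\Theta\Big(T^{\max\left\{\frac{2N-2}{3N-2},\ \frac{N-3}{N-1}\right\}}\Big).
\]
For at most six agents the rate is set by the cost of exploring near zero utility. From seven agents on, it is set by the difficulty of estimating an optimal transport cost in dimension $N-1$. Our algorithm learns the lottery together with dual transport potentials and solves one convex program per round. We also show that, for utilities in $[\frac12,1]$, regret $\otil(\sqrt T)$ is possible if and only if there are at most five agents. For egalitarian welfare it is possible for every $N$.
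\end{abstract}

\section{Introduction}

In a multi-agent bandit problem, a learner repeatedly chooses a lottery over $K$ arms, and the arm drawn from it gives a utility to each of $N$ agents. A standard measure of the lottery's fairness is its Nash social welfare (NSW), the geometric mean of the agents' expected utilities. Randomization is essential for this objective. If two agents each value a different one of two arms and nothing else, then both arms have welfare $0$ and a fair coin has welfare $\frac12$.

\citet{zhang} studied regret with respect to NSW. They obtained sublinear bounds for stochastic bandits and for adversarial utilities with full information. For adversarial utilities with bandit feedback, they proved that every algorithm has linear regret. Their proof uses two environments in which each arm has the same marginal distribution, while the arms are coupled differently and the best lotteries differ.

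That result leaves open what a fair learner can achieve in this setting. A standard bandit algorithm competes with the best single arm, but the example above shows that this guarantee can be empty. Since the obstruction is the unobserved coupling, we ask:
\begin{center}
\emph{Can the learner obtain all the welfare that the marginals guarantee, and at what rate?}
\end{center}
We answer this up to logarithmic factors in the horizon $T$, for every fixed $N$ and $K$. Our contributions are the following (see also Table~\ref{tab}).
\begin{itemize}[leftmargin=*]
\item (Section~\ref{sec:pre}) Following \citet{rustichini}, we compare the learner with the best lottery under the worst coupling of the arms' empirical distributions, and call the gap the \emph{marginal regret}. No larger continuous function of the marginals is an attainable benchmark.

\item (Section~\ref{sec:upper}) We give an algorithm with marginal regret $\otil(K^{1+1/\rho}T^{1-1/\rho})$, where $\rho=\max\{3-\frac2N,\frac{N-1}2\}$. It uses duality to split the welfare into $K$ terms, each observable from one arm, and learns the split along with the lottery. The main step of the analysis is a regularity estimate for transport potentials that accounts for the probability of each arm.

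\item (Section~\ref{sec:lower}) We prove the lower bounds $\Omega(T^{\frac{2N-2}{3N-2}})$ and $\widetilde\Omega(T^{\frac{N-3}{N-1}})$ with two unrelated constructions. The first matches our upper bound for $N\le6$, and the second matches it for $N\ge7$.

\item (Section~\ref{sec:special}) We isolate the causes of the two exponents. The first disappears when utilities lie in $[\frac12,1]$, where the minimax rate is $\widetilde\Theta(T^{\max\{\frac12,\frac{N-3}{N-1}\}})$. Both disappear for polyhedral welfare functions such as egalitarian welfare, which admit $\otil(\sqrt T)$ marginal regret.
\end{itemize}

\begin{table}[t]
\centering
\caption{The exponent of $T$ in the minimax marginal regret. Every entry is tight.}\label{tab}
\smallskip
\begin{tabular}{lccccccc}
\toprule
Number of agents & 2 & 3 & 4 & 5 & 6 & 7 & $N\ge8$\\
\midrule
NSW, utilities in $[0,1]$ & $1/2$ & $4/7$ & $3/5$ & $8/13$ & $5/8$ & $2/3$ & $(N-3)/(N-1)$\\
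NSW, utilities in $[\frac12,1]$ & $1/2$ & $1/2$ & $1/2$ & $1/2$ & $3/5$ & $2/3$ & $(N-3)/(N-1)$\\
Egalitarian welfare & $1/2$ & $1/2$ & $1/2$ & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The closest work is \citet{zhang}, whose model we use. Earlier, \citet{hossain} and \citet{jones} studied the product of the agents' utilities in stochastic bandits. More recent work treats stochastic resource allocation \citep{pardeshi}, dueling feedback \citep{ahmed}, and multiple objectives \citep{wang}. We know of no earlier regret bound for the benchmark considered here.

The idea of competing with the worst case that is consistent with the feedback is due to \citet{rustichini}. For finite partial monitoring games, \citet{lugosi} proved rates for this regret, and the optimal worst-case rate is $T^{2/3}$ \citep{perchet,kwon}. \citet{lattimore} characterized the exponent of each finite game by an information ratio and constructed a game with exponent $4/7$. These results do not cover our problem, as we explain in Section~\ref{sec:pre}.

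Several of our tools come from elsewhere. The dual of our benchmark, written with transfers that sum to zero, is the ``matching for teams'' dual of \citet{carlier}. Our regularizer adds a log-barrier, which \citet{zhang} use for full information, to a dilated Euclidean regularizer of the kind introduced for sequential games by \citet{hoda}. The envelope step in our smoothing lemma is a version, for several functions, of Ilmanen's insertion lemma; see \citet{bernard} and \citet{kirchheim}.

The rate $n^{-2/d}$ is known to be optimal, up to logarithms, for estimating smooth transport costs from $n$ samples in dimension $d\ge5$ \citep{manole}. Our second lower bound adapts the method behind that result, which is a reduction to total variation followed by moment matching \citep{nilesweed}. An estimation bound does not by itself bound regret, since the learner never has to estimate the benchmark and could profit from a favorable coupling. We therefore construct instances whose true coupling is the worst one for all lotteries at once.

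\section{Preliminaries}\label{sec:pre}

\paragraph{General Notation.}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The set of lotteries over $[K]$ is $\Delta_K$, and $\Delta_{K,\eps}$ is the subset whose entries are all at least $\eps$. The Euclidean norm is $\|\cdot\|$, the standard basis vectors are $e_n$, and $\mathbf1$ is the all-one vector. We assume $N,K\ge2$ and treat $N$ as fixed. The letter $C$ denotes a constant that depends only on $N$ and may change between occurrences. Asymptotic notation hides such constants, and a tilde also hides a factor $(\log T)^{\mathcal O(N)}$.

\paragraph{Social Welfare Functions.}
A social welfare function is, in this paper, a continuous concave map $f:[0,1]^N\to[0,1]$. Our main example is $\nsw(z)=\prod_n z_n^{1/N}$. By the AM-GM inequality,
\begin{equation}\label{eq:amgm}
\nsw(z)=\inf_{\theta\in\Theta}\inner{\theta,z},\qquad
\Theta=\Big\{\theta\in\R^N_{>0}:\ \prod_n (N\theta_n)=1\Big\}.
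\end{equation}

\paragraph{Problem Setup.}
The environment fixes matrices $u_1,\dots,u_T\in[0,1]^{K\times N}$ in advance. Row $u_{t,i}\in[0,1]^N$ lists the agents' utilities for arm $i$ in round $t$. In that round the learner chooses $p_t\in\Delta_K$, draws $i_t\sim p_t$, and sees only $u_{t,i_t}$. The welfare of the round is $f(u_t^\top p_t)$.

Let $\mu=(\mu_1,\dots,\mu_K)$ be finitely supported distributions on $[0,1]^N$. Let $\Pi(\mu)$ be the set of their couplings, that is, the laws of random matrices $X$ whose $i$-th row has law $\mu_i$. Define
\[
W_\pi(p)=\E_{X\sim\pi}\big[f(X^\top p)\big],\qquad
V_p(\mu)=\min_{\pi\in\Pi(\mu)}W_\pi(p),\qquad
V(\mu)=\max_{p\in\Delta_K}V_p(\mu).
\]
Thus $V_p$ is the value of a multi-marginal optimal transport problem. With $\wh\mu_i$ the empirical distribution of $u_{1,i},\dots,u_{T,i}$, the \emph{marginal regret} is
\[
\Reg=T\cdot V(\wh\mu)-\E\Big[\sum_{t=1}^T f(u_t^\top p_t)\Big].
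\]
The next proposition, proved in Appendix~\ref{app:pre}, explains this choice of benchmark. Part (c) is the usual minimax argument for Rustichini's benchmark.

\begin{proposition}\label{prop:basic}
The following hold for every social welfare function $f$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $\max_i\sum_t f(u_{t,i})\le TV(\wh\mu)\le\max_p\sum_t f(u_t^\top p)$. The second inequality is an equality if $u_{t,i}=b_i+\lambda_i z_t$ for some $b_i,z_t\in\R^N$ and $\lambda_i\ge0$.
\item If the $u_t$ are i.i.d.\ from some $\pi\in\Pi(\mu)$, then $\E[V(\wh\mu)]\ge V(\mu)$.
\item Let $\Phi$ be a bounded, weakly continuous function of the $K$ marginals. Suppose some algorithm has expected total welfare at least $T\Phi(\wh\mu)-o(T)$, uniformly over environments. Then $\Phi(\mu)\le V(\mu)$ for all finitely supported $\mu$.
\end{enumerate}
\end{proposition}

By (a), when the arms respond to an arbitrary sequence of common shocks $z_t$, our upper bounds also hold for the ordinary regret of \citet{zhang}.

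\paragraph{Connection to Partial Monitoring.}
In a finite partial monitoring game there are finitely many outcomes, and the payoff is linear in the learner's lottery. Here the outcomes form a continuum, and the payoff is neither linear nor Lipschitz in the lottery. The $T^{2/3}$ bound for finite games in fact fails in our problem for all $N\ge8$.

\section{Nash Social Welfare with Bandit Feedback}\label{sec:main}

In this section we take $f=\nsw$ and prove matching bounds on the marginal regret.

\subsection{Upper Bound: Mirror Descent over Lotteries and Transfers}\label{sec:upper}

The welfare of a round depends on all $K$ rows of $u_t$, and the learner sees one. We therefore replace the welfare by a lower bound that is a sum over arms. Take finitely many vectors $\theta_s\in\R^N_{\ge0}$, $s\in\calS$, that discretize Eq.~\eqref{eq:amgm}, and features $\varphi_s\in\R^D$ with $\|\varphi_s\|\le1$. We call $(\theta_s,\varphi_s)_{s\in\calS}$ a \emph{dictionary}. A vector $w_i\in\R^D$ gives arm $i$ a \emph{transfer} $\inner{w_i,\varphi_s}$ at each $s$. Define
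\begin{equation}\label{eq:G}
g_{t,i}(p_i,w_i)=\min_{s\in\calS}\big\{p_i\inner{\theta_s,u_{t,i}}+\inner{w_i,\varphi_s}\big\},\qquad
G_t(p,w)=\sum_{i=1}^K g_{t,i}(p_i,w_i).
\end{equation}
If the transfers sum to at most zero at every $s$, then $G_t(p,w)\le\min_s\inner{\theta_s,u_t^\top p}$, which is close to $f(u_t^\top p)$. Moreover, $G_t$ is jointly concave, and its $i$-th term depends only on $u_{t,i}$.

Algorithm~\ref{alg} runs mirror descent on $G_t$. Its domain and its regularizer, both convex, are
\begin{align*}
\calX&=\Big\{(p,w):\ p\in\Delta_{K,\eps},\ \ \sum_j\inner{w_j,\varphi_s}\le0,\ \ |\inner{w_i,\varphi_s}|\le Bp_i^\alpha\ \text{ for all } i,s\Big\},\\
\psi(p,w)&=\frac1\eta\sum_{i=1}^K\log\frac1{p_i}+\frac1\eps\sum_{i=1}^K\frac{\|w_i\|^2}{p_i},
\qquad\text{where }\eta=\frac{\eps^{2-2\alpha}}{2(B+3)}.
\end{align*}
We write $D_\psi$ for the Bregman divergence of $\psi$.

\begin{algorithm}[t]
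\caption{Mirror descent over lotteries and transfers}\label{alg}
Input: a dictionary $(\theta_s,\varphi_s)_{s\in\calS}$ and parameters $\eps\in(0,\frac1K]$, $\alpha\in(0,\frac12]$, $B>0$.

Initialization: $p_1=\frac1K\mathbf1$ and $w_{1,i}=0$ for all $i\in[K]$.

\textbf{for} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}[nosep]
\item Play $p_t$, draw $i=i_t\sim p_t$, and observe $u_{t,i}$.
\item Find $s\in\argmin_{s'\in\calS}\{p_{t,i}\inner{\theta_{s'},u_{t,i}}+\inner{w_{t,i},\varphi_{s'}}\}$, breaking ties by a fixed rule.
\item Form the linear function $\wh G_t(p,w)=\big(p_i\inner{\theta_s,u_{t,i}}+\inner{w_i,\varphi_s}\big)/p_{t,i}$.
\item Set $(p_{t+1},w_{t+1})=\argmax_{\sx\in\calX}\big\{\wh G_t(\sx)-D_\psi(\sx,(p_t,w_t))\big\}$.
\end{enumerate}
\end{algorithm}

\paragraph{The Dictionary for NSW.}
Fix a cutoff $c\in(0,1)$ and let $R=\lceil N/\sqrt\eps\,\rceil$. A \emph{patch} is a pair $Q=(a,m)$, with $m\in[N]$ and $a_1,\dots,a_N$ integer powers of two, such that
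\[
\prod_n a_n=1,\qquad A:=a_m=\min_n a_n,\qquad a_n\in[c,2/c]\ \text{ for all } n\in I:=[N]\setminus\{m\}.
\]
Note that $A\le1$, and that there are $\mathcal O(\log^{N-1}(2/c))$ patches. Each patch parametrizes a piece of $\Theta$ periodically by $y\in\R^I$:
\[
\xi_n=\frac{3+\cos y_n}{4},\qquad
\theta^Q_n(y)=\frac{a_n\xi_n}{N}\quad(n\in I),\qquad
\theta^Q_m(y)=\frac{A}{N\prod_{n\in I}\xi_n}.
\]
Let $\calS$ consist of the pairs $s=(Q,y)$ with $y\in\{0,\frac\pi R,\dots,\pi\}^I$, and put $\theta_s=\theta^Q(y)$. For $\omega\in\{-R,\dots,R\}^I$ define
\[
\kappa(\omega)=\prod_{n\in I}\max\{1,|\omega_n|\},\qquad
Z=\sum_\omega\frac1{\kappa(\omega)}\le(3+2\log R)^{N-1}.
\]
The vector $\varphi_s$ has one block per patch and is zero outside block $Q$. That block lists $\cos\inner{\omega,y}/\sqrt{Z\kappa(\omega)}$ and $\sin\inner{\omega,y}/\sqrt{Z\kappa(\omega)}$ for all $\omega$, so $\|\varphi_s\|=1$.

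\begin{theorem}\label{thm:upper}
Let $\rho=\max\{3-\frac2N,\frac{N-1}2\}$. With the dictionary above and with $\eps=(K/T)^{1/\rho}$, $c=\eps^N$, $\alpha=\frac1N$ and $B=2^N+3$, Algorithm~\ref{alg} guarantees
\[
\Reg=\otil\big(K^{1+1/\rho}\,T^{1-1/\rho}\big),\qquad\text{where }\ 1-\tfrac1\rho=\max\Big\{\tfrac{2N-2}{3N-2},\tfrac{N-3}{N-1}\Big\}.
\]
\end{theorem}

Here and in later theorems, if the prescribed $\eps$ exceeds $1/K$, then the bound exceeds $T$ and holds for any algorithm. Since $R^{N-1}=\mathcal O(T)$, each update is a convex program with $\otil(KT)$ variables and constraints.

The proof is in Appendix~\ref{app:upper} and has two parts. The first is an analysis of mirror descent. The factor $1/p_i$ in the regularizer cancels the variance caused by importance weighting, and the regret against any $(p,w)\in\calX$ is
\begin{equation}\label{eq:sketch}
\otil\big(K\eps T+K\eps^{2\alpha-2}\big)+\frac1\eps\sum_i\frac{\|w_i\|^2}{p_i}.
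\end{equation}

The second part finds transfers that nearly certify $V_p(\wh\mu)$ and make the last term small. Duality gives exact transfers, but they are not smooth. Also, a bound on $\|w_i\|$ that ignores $p_i$ loses a factor of up to $1/\eps$ in Eq.~\eqref{eq:sketch}. We show that on each patch the transfers can be modified so that the Hessian of the $i$-th one is bounded above by $CKA$ times the identity, and below by $-C\min\{p_ia_n,A\}$ in direction $n$. A periodic Hessian has mean zero, so the mean square of its $n$-th column is at most the \emph{product} of the sizes of these two bounds. It follows that the frequencies with exactly $k$ nonzero coordinates contribute
\[
\otil\Big(K\eps^{-\frac12(k-4)_+-(1-\frac{2k}N)_+}\Big)
\]
to $\|w_i\|^2/p_i$. The power of $1/\eps$ is convex in $k$, so the worst case is $k=1$ or $k=N-1$. These two cases give the two terms in $\rho$.

\subsection{Lower Bounds}\label{sec:lower}

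We now show that both cases are real obstructions. Each construction draws the $u_t$ at random, and a bound on the average regret implies the same bound for some fixed sequence. It is enough to treat $K=2$. Adding exact copies of arm 1 does not lower the benchmark, and a learner for the larger instance induces one for the original instance with the same welfare.

In the first instance, arm 2 is useless to everyone except agent 1. It may or may not serve agent 1 slightly more often than arm 1 does. If it does, a small probability on arm 2 is valuable, because $q^{1/N}$ is steep at zero. Finding out requires many costly pulls.

\begin{theorem}\label{thm:lower1}
For every algorithm and all sufficiently large $T$, there is an environment with binary utilities in which $\Reg=\Omega\big(T^{\frac{2N-2}{3N-2}}\big)$.
\end{theorem}

\begin{proof}
In environment $\mathcal E_\delta$, every agent $n\ge2$ has utility $1$ for arm 1 and $0$ for arm 2. Independently in each round, agent 1's utilities for the two arms are $(1,1)$, $(0,1)$ or $(0,0)$ with probabilities $\frac12$, $\delta$ and $\frac12-\delta$. The lottery $(1-q,q)$ has expected welfare
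\[
W_\delta(q)=(1-q)^{1-1/N}\big(\tfrac12+\delta q^{1/N}\big).
\]
Any coupling of the same marginals puts some mass $x\ge0$ on $(1,0)$, which adds $x\big((1-q)^{1/N}+q^{1/N}-1\big)\ge0$ to the second factor. Hence the true coupling is the worst one. By Proposition~\ref{prop:basic}(b), the average regret in $\mathcal E_\delta$ is at least $\E_\delta\sum_t\big(\max_qW_\delta(q)-W_\delta(p_{t,2})\big)$, and every summand is nonnegative.

Let $\eps=T^{-N/(3N-2)}$ and $\delta=4\eps^{1-1/N}$, with $T$ so large that $\delta\le\frac14$. Then
\[
W_0(0)-W_0(q)\ge\tfrac q4,\qquad
W_\delta(\eps)\ge(1-\eps)(\tfrac12+4\eps)\ge\tfrac12+\eps,\qquad
W_\delta(q)\le\tfrac12+\delta q^{1/N}.
\]
Put $\bar q=\frac1T\sum_tp_{t,2}$. If $\E_0[\bar q]\ge8^{-N}\eps/16$, then the regret in $\mathcal E_0$ is $\Omega(\eps T)$.

Otherwise, Markov's inequality gives $\Pr_0(\bar q>8^{-N}\eps)\le\frac1{16}$. Only pulls of arm 2 distinguish the two environments, and each contributes $-\frac12\log(1-4\delta^2)\le4\delta^2$ to the KL divergence. By the chain rule, the divergence between the laws of the two interactions is at most
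\[
4\delta^2\,T\,\E_0[\bar q]\le4\cdot8^{-N}\,T\eps^{3-2/N}\le\tfrac1{16}.
\]
Pinsker's inequality now gives $\Pr_\delta(\bar q\le8^{-N}\eps)\ge\frac34$. On this event, Jensen's inequality gives $\frac1T\sum_tW_\delta(p_{t,2})\le\frac12+\delta\bar q^{1/N}\le\frac12+\frac\eps2$. So the regret in $\mathcal E_\delta$ is at least $\frac38\eps T$. Finally, $\eps T=T^{\frac{2N-2}{3N-2}}$.
\end{proof}

The second instance does not use small utilities.

\begin{theorem}\label{thm:lower2}
For every algorithm and all sufficiently large $T$, there is an environment with utilities in $[\frac12,1]$ in which $\Reg=\Omega\big(T^{\frac{N-3}{N-1}}/\log^4T\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A level set of NSW has dimension $N-1$, so it holds $2T$ points with spacing $\delta\approx T^{-1/(N-1)}$. Both arms take values among these points. Mixing two neighboring points gains welfare of order $\delta^2$, so the guaranteed gain from mixing the arms is of order $\delta^2$ times the total variation distance between them. We scale arm 2 down slightly, so that mixing pays only if this distance exceeds a threshold. With $T$ samples, the learner cannot tell whether it does.

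\section{Faster Rates in Special Cases}\label{sec:special}

The analysis also shows which property of NSW causes each exponent. The proofs for this section are in Appendix~\ref{app:special}.

\subsection{Utilities Bounded Away from Zero}

On $[\frac12,1]^N$, NSW is Lipschitz. This removes the first exponent and leaves the second.

\begin{theorem}\label{thm:bounded}
Let $f=\nsw$, let all utilities lie in $[\frac12,1]$, and put $\rho'=\max\{2,\frac{N-1}2\}$. With $\eps=(K/T)^{1/\rho'}$, $c=\alpha=\frac12$ and a suitable $B=\mathcal O(1)$, Algorithm~\ref{alg} guarantees $\Reg=\otil(K^{1+1/\rho'}T^{1-1/\rho'})$. Every algorithm has worst-case marginal regret $\widetilde\Omega(T^{1-1/\rho'})$ in this setting.
\end{theorem}

In particular, for fixed $K$, regret $\otil(\sqrt T)$ is achievable here exactly when $N\le5$.

\subsection{Polyhedral Welfare Functions}

The second exponent arises because Eq.~\eqref{eq:amgm} needs a continuum of weight vectors. It disappears when finitely many suffice.

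\begin{theorem}\label{thm:poly}
Let $f(z)=\min_{s\in[M]}\inner{\theta_s,z}$ with $\theta_1,\dots,\theta_M\in\Delta_N$. With $\varphi_s=e_s$, $\alpha=\frac12$, $B=2$ and $\eps=\sqrt{(M+K\log T)/(KT)}$, Algorithm~\ref{alg} guarantees $\Reg=\mathcal O\big(\sqrt{K(M+K\log T)T}\big)$, with an absolute constant. For $T\ge K$, every algorithm has worst-case marginal regret $\Omega(\sqrt{KT})$.
\end{theorem}

This covers egalitarian welfare $\min_nz_n$, where $M=N$, and the generalized Gini index, where $M\le N!$.

\section{Conclusion}

Bandit feedback does not let a learner compete with the best lottery for NSW against an adversary. We showed that it does let her obtain all the welfare that the marginals guarantee, and we found the optimal regret exponent for every number of agents.

Our bounds are tight in $T$ only. The optimal dependence on $K$ remains open, and the hidden factors are at least exponential in $N$. It would also be interesting to find the exponent of a general concave welfare function from its curvature and its behavior near zero.

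\appendix

\section{Omitted Details in Section~\ref{sec:pre}}\label{app:pre}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(a) The welfare of a single arm does not depend on the coupling, which gives the first inequality. The empirical law of $u_1,\dots,u_T$ lies in $\Pi(\wh\mu)$, which gives the second.

For the equality, fix $p$ and let $\bar b=\sum_ip_ib_i$ and $\bar\lambda=\sum_ip_i\lambda_i$. If $\bar\lambda=0$, then $X^\top p=\bar b$ under every coupling. Otherwise, under any coupling, each row with $\lambda_i>0$ equals $b_i+\lambda_iz^{(i)}$, where $z^{(i)}$ has the empirical law of $z_1,\dots,z_T$. Hence
\[
X^\top p=\sum_{i:\lambda_i>0}\frac{p_i\lambda_i}{\bar\lambda}\big(\bar b+\bar\lambda z^{(i)}\big).
\]
Each vector in parentheses is distributed as $u_t^\top p$ for a uniform $t$. Concavity gives $W_\pi(p)\ge\frac1T\sum_tf(u_t^\top p)$.

(b) A mixture of couplings is a coupling of the mixed marginals. So $V_p$ is convex in $\mu$, and so is $V$. Apply Jensen's inequality with $\E[\wh\mu]=\mu$.

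(c) The function $W_\pi(p)$ is continuous, linear in $\pi$ and concave in $p$. By the minimax theorem, some $\pi\in\Pi(\mu)$ has $\max_pW_\pi(p)=V(\mu)$. If the $u_t$ are i.i.d.\ from $\pi$, then every algorithm has expected welfare at most $TV(\mu)$. On the other hand, $\E[\Phi(\wh\mu)]\to\Phi(\mu)$ by the law of large numbers.
\end{proof}

\section{Omitted Details in Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use four lemmas. The first two hold for any social welfare function $f$. In both, $U=[c_0,1]^N$ with $c_0\ge0$ is a cube that contains all the rows $u_{t,i}$.

\begin{lemma}[Mirror descent]\label{lem:omd}
Suppose that $\min_s\inner{\theta_s,z}\le f(z)+2\eps$ for all $z\in U$. Then for every $(p,w)\in\calX$, Algorithm~\ref{alg} satisfies
\[
\sum_{t}G_t(p,w)-\E\sum_tf(u_t^\top p_t)\le(B+3)K\Big(\eps T+2\eps^{2\alpha-2}\log\frac1\eps\Big)+\frac1\eps\sum_i\frac{\|w_i\|^2}{p_i}.
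\]
\end{lemma}

\begin{proof}
Write $\sx=(p,w)$, $\sx_t=(p_t,w_t)$ and $\zeta(r)=r-1-\log r$. Expanding the Bregman divergence gives
\begin{equation}\label{eq:breg}
D_\psi(\sx,\sx_t)=\sum_i\bigg[\frac1\eta\,\zeta\Big(\frac{p_i}{p_{t,i}}\Big)+\frac{p_i}\eps\Big\|\frac{w_i}{p_i}-\frac{w_{t,i}}{p_{t,i}}\Big\|^2\bigg].
\end{equation}
The optimality condition for $\sx_{t+1}$ and the three-point identity give
\begin{equation}\label{eq:three}
\wh G_t(\sx)-\wh G_t(\sx_t)\le D_\psi(\sx,\sx_t)-D_\psi(\sx,\sx_{t+1})+Y_t,
\end{equation}
where $Y_t=\wh G_t(\sx_{t+1})-\wh G_t(\sx_t)-D_\psi(\sx_{t+1},\sx_t)$.

To bound $Y_t$, let $i$ and $s$ be as in round $t$ of the algorithm, and put
\[
r=\frac{p_{t+1,i}}{p_{t,i}},\qquad d=\frac{w_{t+1,i}}{p_{t+1,i}}-\frac{w_{t,i}}{p_{t,i}},\qquad v=\wh G_t(\sx_t)=\frac{g_{t,i}(p_{t,i},w_{t,i})}{p_{t,i}}.
\]
Then $\wh G_t(\sx_{t+1})=r(v+\inner{d,\varphi_s})$. Keeping only the $i$-th term of the divergence,
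\[
Y_t\le(r-1)v+r\Big(\|d\|-\frac{p_{t,i}}\eps\|d\|^2\Big)-\frac{\zeta(r)}\eta
\le\frac{\eps}{4p_{t,i}}+(r-1)\bar v-\frac{\zeta(r)}\eta,
\quad\text{where }\bar v=v+\frac\eps{4p_{t,i}}.
\]
We have $0\le\min_{s'}\inner{\theta_{s'},u_{t,i}}\le1+2\eps\le2$, and the transfers of arm $i$ are at most $Bp_{t,i}^\alpha$ in absolute value. So $|v|\le(B+2)p_{t,i}^{\alpha-1}$. As $p_{t,i}\ge\eps$, it follows that $|\bar v|\le(B+3)p_{t,i}^{\alpha-1}$ and $\eta|\bar v|\le\frac12$. For $|x|\le\frac12$ we have $\sup_{r>0}\{(r-1)x-\zeta(r)\}=-x-\log(1-x)\le x^2$. Therefore $Y_t\le\frac\eps{4p_{t,i}}+\eta\bar v^2$. Taking the conditional expectation over $i\sim p_t$ and using $\alpha\le\frac12$,
\[
\E_t[Y_t]\le\frac{K\eps}4+\eta(B+3)^2\sum_ip_{t,i}^{2\alpha-1}\le K\eps\Big(\frac14+\frac{B+3}2\Big).
\]

Next, $\E_t[\wh G_t]$ is obtained from $G_t$ by fixing, in each minimum in Eq.~\eqref{eq:G}, an index that is optimal at $\sx_t$. So $\E_t[\wh G_t(\sx)]\ge G_t(\sx)$ and $\E_t[\wh G_t(\sx_t)]=G_t(\sx_t)$. Since the transfers sum to at most zero, $G_t(\sx_t)\le f(u_t^\top p_t)+2\eps$. Finally, Eq.~\eqref{eq:breg} gives $D_\psi(\sx,\sx_1)\le\frac K\eta\log\frac1\eps+\frac1\eps\sum_i\|w_i\|^2/p_i$. Summing Eq.~\eqref{eq:three} over $t$, taking expectations, and using $2\eps\le K\eps$ proves the lemma.
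\end{proof}

\begin{lemma}[Exact transfers]\label{lem:dual}
Suppose that $|f(z)-f(z')|\le\sigma(\|z-z'\|_\infty)$ on $U$, with $\sigma$ nondecreasing. Fix $p\in\Delta_K$ and let $U_i=\operatorname{supp}(\wh\mu_i)\cup\{c_0\mathbf1\}$. There are functions $\phi_i:U_i\to\R$ with $\sum_t\sum_i\phi_i(u_{t,i})=TV_p(\wh\mu)$ and the following property. The functions
\begin{equation}\label{eq:H}
H_i(\theta)=\max_{x\in U_i}\big\{\phi_i(x)-p_i\inner{\theta,x}\big\}
\end{equation}
satisfy $\sum_iH_i(\theta)\le0$ and $|H_i(\theta)|\le\sigma(p_i)+p_i+c_0p_i\|\theta\|_1$ for every $\theta\ge0$ such that $\inner{\theta,\cdot}\ge f$ on $U$.
\end{lemma}

\begin{proof}
The value $V_p(\wh\mu)$ is that of a finite linear program over distributions on $\prod_iU_i$. By duality, there are $\phi_i$ with $\sum_i\E_{\wh\mu_i}[\phi_i]=V_p(\wh\mu)$ and
\begin{equation}\label{eq:feas}
\sum_i\phi_i(x_i)\le f\Big(\sum_ip_ix_i\Big)\qquad\text{for all }x_1\in U_1,\dots,x_K\in U_K.
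\end{equation}
For $i=1,\dots,K$ in turn, replace $\phi_i(x_i)$ by the minimum of $f(\sum_jp_jx_j)-\sum_{j\ne i}\phi_j(x_j)$ over $(x_j)_{j\ne i}$. This preserves Eq.~\eqref{eq:feas} and does not decrease $\phi_i$, so the solution remains optimal. Afterwards, any two values of $\phi_i$ differ by at most $\sigma(p_i)$.

Now add constants that sum to zero, so that $\E_{\wh\mu_i}[\phi_i]=p_iV_p(\wh\mu)\in[0,p_i]$. Then $|\phi_i|\le\sigma(p_i)+p_i$. The upper bound on $H_i$ follows from $\inner{\theta,x}\ge0$, and the lower bound follows by taking $x=c_0\mathbf1$. Eq.~\eqref{eq:feas} and $f\le\inner{\theta,\cdot}$ give $\sum_iH_i(\theta)\le0$.
\end{proof}

For the rest of this subsection, $f=\nsw$.

\begin{lemma}[Accuracy of the dictionary]\label{lem:net}
For $z\in[c,1]^N$ we have $\min_s\inner{\theta_s,z}\le f(z)+\eps$. If $c=\eps^N$, then $\min_s\inner{\theta_s,z}\le f(z)+2\eps$ for all $z\in[0,1]^N$.
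\end{lemma}

\begin{proof}
Let $z\in[c,1]^N$ and $\theta^\star_n=f(z)/(Nz_n)$. Then $\theta^\star\in\Theta$ and $N\theta_n^\star\in[c,1/c]$. Let $m$ index a smallest coordinate of $\theta^\star$. For $n\ne m$, let $a_n$ be the least power of two that is at least $N\theta^\star_n$, and let $\xi_n=N\theta_n^\star/a_n\in(\frac12,1]$. Put $a_m=1/\prod_{n\ne m}a_n$. Then $a_m=N\theta^\star_m\prod_{n\ne m}\xi_n\le a_{n'}$ for all $n'\ne m$. So $Q=(a,m)$ is a patch, and $\theta^\star=\theta^Q(y)$ for some $y\in[0,\pi]^I$.

Rounding $y$ to the grid changes each $\log\xi_n$ by at most $1/R$. It therefore yields an index $s$ with $\theta_{s,n}=\theta_n^\star e^{v_n}$, where $\sum_nv_n=0$ and $|v_n|\le N/R\le\sqrt\eps$. Since $e^v\le1+v+v^2$ on $[-1,1]$,
\[
\inner{\theta_s,z}=f(z)\cdot\frac1N\sum_ne^{v_n}\le f(z)+\eps.
\]
If some coordinate of $z$ is below $c=\eps^N$, apply this bound to the vector $z'$ with $z'_n=\max\{z_n,c\}$. It satisfies $z'\ge z$ and $f(z')\le\eps$, so $\min_s\inner{\theta_s,z}\le2\eps$.
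\end{proof}

The next lemma is the main step. We write a trigonometric polynomial as $P(y)=\sum_\omega\wh P(\omega)e^{\mathrm i\inner{\omega,y}}$.

\begin{lemma}[Smooth transfers]\label{lem:smooth}
Let $H_1,\dots,H_K$ be as in Lemma~\ref{lem:dual}. Fix a patch $Q=(a,m)$, and suppose that $|H_i(\theta^Q(y))|\le\beta_i$ for all $i$ and $y$. Then there are real trigonometric polynomials $P_1,\dots,P_K$ on $\R^I$, of degree at most $R$ in each variable, such that
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\sum_iP_i\le0$, and $|P_i|\le\beta_i+2^Np_i$ for each $i$;
\item $P_i(y)\ge H_i(\theta^Q(y))-C/R^2$ for all $i$ and $y$;
\item $\displaystyle\sum_{\omega\ne0}\kappa(\omega)|\wh P_i(\omega)|^2\le CK\max_{1\le k\le N-1}R^{(k-4)_+}\min\big\{A^2,\ p_iA^{2-N/k}\big\}$ for each $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L_{i,n}=\min\{p_ia_n,A\}$ for $n\in I$. Note that $p_iA\le L_{i,n}\le A\le1$. For a positive semidefinite matrix $\Lambda$, call $h:\R^I\to\R$ \emph{$\Lambda$-semiconvex} if $h(y)+\frac12y^\top\Lambda y$ is convex, and \emph{$\Lambda$-semiconcave} if $-h$ is $\Lambda$-semiconvex. Semiconvexity is preserved by translations, averages, and pointwise suprema that are finite.

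\medskip\noindent\emph{Step 1: truncating the slopes.}
We first work in the coordinates $\xi\in[\frac12,1]^I$ of the patch. Let $\xi^0=\frac12\mathbf1$, and let $r(\xi)=A/(N\prod_n\xi_n)$ be the $m$-th coordinate of $\theta^Q$. The function $r$ is convex, with $0\le r\le2^NA$ and $-2^NA/N\le\partial_nr\le0$. By Eq.~\eqref{eq:H},
\[
F_i(\xi):=H_i(\theta^Q)+p_ir(\xi)=\max_{x\in U_i}\Big\{\phi_i(x)-\frac{p_i}N\sum_{n\in I}a_nx_n\xi_n+p_i(1-x_m)r(\xi)\Big\},
\]
and $\sum_iF_i\le r$. Each function in braces is smooth and convex, and its $n$-th partial derivative lies in $[-2^Np_ia_n,0]$. Taking tangent planes, $F_i$ is the supremum on the cube of a family of affine functions
\[
\ell(\xi)=\ell(\xi^0)-\inner{b,\xi-\xi^0},\qquad0\le b_n\le2^Np_ia_n.
\]
Obtain $\tilde\ell$ from $\ell$ by replacing each $b_n$ with $\min\{b_n,2^NA\}$, which is at most $2^NL_{i,n}$. Let $\tilde F_i$ be the supremum of the functions $\tilde\ell$. Then $F_i\le\tilde F_i\le F_i(\xi^0)$.

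We claim that $\sum_i\tilde F_i\le r$. Choose one $\ell_i$ from each family, and let $S$ be the set of coordinates in which at least one of them is truncated. Given $\xi$, let $\xi'$ agree with $\xi^0$ on $S$ and with $\xi$ elsewhere. In each coordinate of $S$, the truncated slopes sum to at least $2^NA$. Hence
\[
\sum_i\tilde\ell_i(\xi)\le\sum_i\ell_i(\xi')-2^NA\|\xi-\xi'\|_1\le r(\xi')-2^NA\|\xi-\xi'\|_1\le r(\xi),
\]
which proves the claim.

Now define the periodic functions $h_i(y)=\tilde F_i(\xi(y))-p_ir(\xi(y))$. They satisfy
\[
\sum_ih_i\le0,\qquad H_i(\theta^Q(y))\le h_i(y)\le\beta_i+2^Np_i.
\]
The Hessian of $y\mapsto\tilde\ell(\xi(y))$ is diagonal, with $n$-th entry at least $-2^NL_{i,n}$. The Hessian of $y\mapsto p_ir(\xi(y))$ has norm at most $Cp_iA\le C\min_nL_{i,n}$. So $h_i$ is $\Lambda_i$-semiconvex for $\Lambda_i=C\operatorname{diag}(L_{i,n})_{n\in I}$.

\medskip\noindent\emph{Step 2: bounding the curvature from above.}
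Let $\Gamma_i=\sum_{j\ne i}\Lambda_j$. For $i=1,\dots,K$ in turn, define
\[
O_i=\min\Big\{\beta_i+2^Np_i,\ \ -\sum_{j<i}\bar h_j-\sum_{j>i}h_j\Big\},
\]
and let $\bar h_i$ be the supremum of all $\Lambda_i$-semiconvex functions on $\R^I$ that lie below $O_i$. We have $h_i\le O_i$. For $i=1$ this follows from Step 1, and for $i>1$ it follows from $\bar h_{i-1}\le O_{i-1}$ and the upper bound on $h_i$. Thus $h_i\le\bar h_i\le O_i$. The function $\bar h_i$ is $\Lambda_i$-semiconvex, hence continuous, and it is periodic because $O_i$ is. Taking $i=K$ gives $\sum_i\bar h_i\le0$.

The function $O_i$ is $\Gamma_i$-semiconcave, being a minimum of two such functions. So for each $v\in\R^I$, the function
\[
y\mapsto\tfrac12\big(\bar h_i(y+v)+\bar h_i(y-v)\big)-\tfrac12v^\top\Gamma_iv
\]
lies below $O_i$. It is also $\Lambda_i$-semiconvex, so it lies below $\bar h_i$. We conclude that for all $y$ and $v$,
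\begin{equation}\label{eq:second}
-v^\top\Lambda_iv\le\bar h_i(y+v)+\bar h_i(y-v)-2\bar h_i(y)\le v^\top\Gamma_iv.
\end{equation}

\medskip\noindent\emph{Step 3: passing to polynomials.}
Let $v$ have independent coordinates with the density of Lemma~\ref{lem:jackson}, and put $P_i(y)=\E[\bar h_i(y+v)]$. This is a trigonometric polynomial of the required degree, and it inherits (i) from the functions $\bar h_i$. By the symmetry of $v$ and the left inequality in Eq.~\eqref{eq:second},
\[
P_i(y)\ge\bar h_i(y)-\tfrac12\E[v^\top\Lambda_iv]\ge H_i(\theta^Q(y))-C/R^2,
\]
which is (ii). Eq.~\eqref{eq:second} also passes to $P_i$, so $-\Lambda_i\preceq\nabla^2P_i\preceq\Gamma_i$.

\medskip\noindent\emph{Step 4: the Fourier bound.}
Fix $i$ and let $M(y)=\nabla^2P_i(y)+\Lambda_i$. Then $0\preceq M\preceq\sum_j\Lambda_j$, so the eigenvalues of $M$ lie in $[0,CKA]$ and $M^2\preceq CKA\cdot M$. Write $\operatorname{avg}$ for the average over a period. Since $\operatorname{avg}\nabla^2P_i=0$, Parseval's identity gives, for $n\in I$,
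\begin{equation}\label{eq:energy}
\begin{aligned}
E_n:=\sum_\omega\omega_n^2\|\omega\|^2|\wh P_i(\omega)|^2
&=\operatorname{avg}\|(\nabla^2P_i)e_n\|^2\le\operatorname{avg}\|Me_n\|^2\\
&\le CKA\operatorname{avg}M_{nn}\le CKA\,L_{i,n}.
\end{aligned}
\end{equation}
Fix a set $S\subseteq I$ of size $k\ge1$. For a frequency $\omega$ with support exactly $S$, let $g=\prod_{n\in S}|\omega_n|^{1/k}$. Then $1\le g\le\min\{R,\|\omega\|\}$, so
\[
\kappa(\omega)=g^k\le R^{(k-4)_+}g^4\le R^{(k-4)_+}\prod_{n\in S}\big(\omega_n^2\|\omega\|^2\big)^{1/k}.
\]
By H\"older's inequality and Eq.~\eqref{eq:energy},
\[
\sum_{\operatorname{supp}\omega=S}\kappa(\omega)|\wh P_i(\omega)|^2\le R^{(k-4)_+}\prod_{n\in S}E_n^{1/k}\le CKR^{(k-4)_+}A\prod_{n\in S}L_{i,n}^{1/k}.
\]
The $N-k$ entries of $a$ outside $S$ are at least $A$, and all the entries multiply to one. Hence $\prod_{n\in S}a_n\le A^{k-N}$, and $\prod_{n\in S}L_{i,n}^{1/k}\le\min\{A,p_iA^{1-N/k}\}$. Summing over $S$ gives (iii).
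\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $p^\star$ attain $V(\wh\mu)$, and let $p=(1-K\eps)p^\star+\eps\mathbf1\in\Delta_{K,\eps}$. The map $p\mapsto V_p(\wh\mu)$ is concave with values in $[0,1]$, so
\begin{equation}\label{eq:clip}
V_p(\wh\mu)\ge V(\wh\mu)-K\eps.
\end{equation}
On $[0,1]^N$ we have
\[
|f(z)-f(z')|\le\Big|\prod_nz_n-\prod_nz'_n\Big|^{1/N}\le\big(N\|z-z'\|_\infty\big)^{1/N}\le2\|z-z'\|_\infty^{1/N}.
\]
So Lemma~\ref{lem:dual} with $c_0=0$ gives $|H_i|\le3p_i^{1/N}$ on $\Theta$. Apply Lemma~\ref{lem:smooth} on every patch $Q$ to get polynomials $P_i^Q$.

In block $Q$ of $w_i$, set the entries for the cosine and the sine of frequency $\omega$ to $\sqrt{Z\kappa(\omega)}\operatorname{Re}\wh P^Q_i(\omega)$ and $-\sqrt{Z\kappa(\omega)}\operatorname{Im}\wh P_i^Q(\omega)$. Then
\begin{equation}\label{eq:norm}
\inner{w_i,\varphi_{(Q,y)}}=P_i^Q(y),\qquad\|w_i\|^2=Z\sum_Q\sum_\omega\kappa(\omega)|\wh P_i^Q(\omega)|^2.
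\end{equation}
By (i), $(p,w)\in\calX$. By (ii) and Eq.~\eqref{eq:H}, $g_{t,i}(p_i,w_i)\ge\phi_i(u_{t,i})-C\eps$. Together with Eq.~\eqref{eq:clip}, this gives
\begin{equation}\label{eq:value}
\sum_tG_t(p,w)\ge TV(\wh\mu)-CK\eps T.
\end{equation}

It remains to bound $\|w_i\|^2/p_i$. We have
\[
\min\{A^2,\ p_iA^{2-N/k}\}\le p_i^{\min\{1,2k/N\}}.
\]
For $k\ge N/2$ this follows from $A\le1$. For $k<N/2$, take the geometric mean of the two terms with weights $1-\frac{2k}N$ and $\frac{2k}N$. Since $p_i\ge\eps$ and $R\le C\eps^{-1/2}$, property (iii) gives
\[
\frac1{p_i}\sum_{\omega\ne0}\kappa(\omega)|\wh P_i^Q(\omega)|^2\le CK\max_{1\le k\le N-1}\eps^{-\nu(k)},\qquad
\nu(k)=\frac{(k-4)_+}2+\Big(1-\frac{2k}N\Big)_+.
\]
The function $\nu$ is convex, with $\nu(1)=1-\frac2N$ and $\nu(N-1)=\frac12(N-5)_+$. So its maximum over this range is $\rho-2$. By (i), the zero frequency contributes at most $B^2p_i^{2/N-1}\le B^2\eps^{2-\rho}$. Both $Z$ and the number of patches are $\otil(1)$. Hence Eq.~\eqref{eq:norm} gives $\|w_i\|^2/p_i=\otil(K\eps^{2-\rho})$.

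By Lemma~\ref{lem:net}, we may apply Lemma~\ref{lem:omd}. Using Eq.~\eqref{eq:value} and $\frac2N-2\ge1-\rho$, we obtain
\[
\Reg=\otil\big(K\eps T+K\eps^{2/N-2}+K^2\eps^{1-\rho}\big)=\otil\big(K\eps T+K^2\eps^{1-\rho}\big).
\]
For $\eps=(K/T)^{1/\rho}$, both terms equal $K^{1+1/\rho}T^{1-1/\rho}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower2}}\label{app:lower}

\paragraph{The Environments.}
Let $\mathcal L=\{y\in\mathbb Z^N:\sum_ny_n=0\}$. Choose distinct points $y_1^-,\dots,y_T^-\in\mathcal L$ whose first $N-1$ coordinates are even integers in $[0,2T^{1/(N-1)}]$, and let $y_j^+=y_j^-+e_1-e_2$. These $2T$ points are distinct and satisfy $\|y\|_\infty\le2NT^{1/(N-1)}$. Put
\[
\delta=\frac1{8NT^{1/(N-1)}},\qquad\beta=2\cosh\delta-2\in[\delta^2,\tfrac1{100}],\qquad\gamma=\frac\beta N,\qquad c_1=e^{-1/4}.
\]
Map each chosen point $y$ to $v(y)=(c_1e^{\delta y_n})_{n\in[N]}\in[e^{-1/2},1]^N$. Note that $f(v(y))=c_1$.

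Fix $\lambda\in[0,\gamma/2]$, to be chosen below. For $b\in[-1,1]^T$, environment $\mathcal E_b$ generates each round independently as follows. It draws an index $j\in[T]$ uniformly. It then draws signs $s_1$ and $s_2$ with means $0$ and $b_j$, coupled so that they differ with probability $|b_j|/2$. Arm 1 has utility vector $v(y_j^{s_1})$, and arm 2 has utility vector $v(y_j^{s_2})/(1+\lambda)$. All utilities lie in $[\frac12,1]$.

\paragraph{The True Coupling Is the Worst.}
Parametrize the lotteries as $p=\big(1-q,(1+\lambda)q\big)/(1+\lambda q)$ with $q\in[0,1]$. If the two arms are at lattice points $y$ and $y'$, then the welfare is
\[
\frac{c_1}{1+\lambda q}\exp\Big(\frac1N\sum_n\chi\big(\delta(y'_n-y_n)\big)\Big),\qquad\text{where }\chi(x)=\log(1-q+qe^x)-qx.
\]
The function $\chi$ is convex and has minimum $\chi(0)=0$. If $y\ne y'$, then $y'-y$ has one coordinate at least $1$ and another at most $-1$. In that case the sum is at least
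\[
\chi(\delta)+\chi(-\delta)=\log\big(1+\beta q(1-q)\big),
\]
with equality when $\{y,y'\}=\{y_j^-,y_j^+\}$.

Under any coupling, $\Pr(y\ne y')$ is at least the total variation distance between the laws of $y$ and $y'$, which is $\tau(b)=\frac1{2T}\sum_j|b_j|$. The true coupling attains both of these lower bounds. So for every $q$, the true expected welfare and the worst-coupling welfare are both equal to $W(\tau(b),q)$, where
\[
W(\tau,q)=c_1\,\frac{1+\tau J(q)}{1+\lambda q},\qquad J(q)=\big(1+\beta q(1-q)\big)^{1/N}-1.
\]
Since $\frac{x}{N(1+x)}\le(1+x)^{1/N}-1\le\frac xN$ for $x\ge0$, we have
\begin{equation}\label{eq:J}
\gamma q(1-2q)\le J(q)\le\gamma q.
\end{equation}

\paragraph{Two Priors.}
Let $\ell=\lceil2\log_2T\rceil$. Under prior $h\in\{0,1\}$, the $b_j$ are independent copies of $\sin\big(\pi(k+\frac h2)/\ell\big)$, where $k$ is uniform on $\{0,\dots,2\ell-1\}$. A trigonometric polynomial of degree less than $2\ell$ has the same average over any $2\ell$ equally spaced points of the circle. So the moments of $b_j$ of order less than $2\ell$ agree under the two priors.

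Summing the sines, the means $\tau_h=\E_h[\tau(b)]\le\frac12$ are
\[
\tau_0=\frac1{2\ell}\cot\frac\pi{2\ell},\qquad\tau_1=\frac1{2\ell}\csc\frac\pi{2\ell},\qquad\text{so}\quad
\Delta:=\frac{\tau_1-\tau_0}2=\frac1{4\ell}\tan\frac\pi{4\ell}\ge\frac1{6\ell^2}.
\]
Set $\lambda=\gamma(\tau_0+\tau_1)/2$. By Eq.~\eqref{eq:J}, we have $(\tau_0+\tau_1)J(q)\le2\lambda q$ and $\tau_1J(q)-\lambda q\ge\gamma q(\Delta-q)$. Therefore
\begin{equation}\label{eq:gap}
W(\tau_0,q)+W(\tau_1,q)\le2c_1\ \text{ for all }q,\qquad W(\tau_0,0)=c_1,\qquad W\big(\tau_1,\tfrac\Delta2\big)\ge c_1+\frac{c_1\gamma\Delta^2}8.
\end{equation}

\paragraph{The Priors Are Indistinguishable.}
The learner sees one arm per round. The law of the interaction is therefore unchanged if $s_1$ and $s_2$ are instead drawn independently given $j$ and $b$. In this modified process, condition on the $T$ sampled indices. The signs of arm 1 are independent fair coins. The probability of any sign pattern for arm 2 is a product over $j$ of expectations of polynomials in $b_j$, where the degree is the number of times $j$ was sampled. So the two priors give the same conditional law unless some index is sampled at least $2\ell$ times. This has probability at most
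\[
T\binom T{2\ell}T^{-2\ell}\le\frac T{(2\ell)!}\le\frac1T.
\]
Hence the laws of the learner's choices $(q_1,\dots,q_T)$ under the two priors are within total variation distance $1/T$.

\paragraph{The Regret.}
Let $\mathcal R_h$ be the average marginal regret under prior $h$, and put $q^\star_0=0$ and $q^\star_1=\Delta/2$. The function $W$ is affine in $\tau$ with slope in $[0,\gamma]$, and $\E_h|\tau(b)-\tau_h|\le T^{-1/2}$. Applying Proposition~\ref{prop:basic}(b) for each $b$,
\begin{align*}
\mathcal R_h&\ge\sum_t\E_h\big[W(\tau(b),q_h^\star)-W(\tau(b),q_t)\big]\\
&\ge\sum_t\big(W(\tau_h,q^\star_h)-\E_h[W(\tau_h,q_t)]\big)-\gamma\sqrt T.
\end{align*}
Since $|W(\tau_1,q)-c_1|\le\gamma/2$ for all $q$, we have $\E_1[W(\tau_1,q_t)]\le\E_0[W(\tau_1,q_t)]+\gamma/T$. Adding the bounds for $h=0$ and $h=1$ and using Eq.~\eqref{eq:gap},
\[
\mathcal R_0+\mathcal R_1\ge\gamma\Big(\frac{c_1\Delta^2T}8-2\sqrt T-1\Big)=\Omega\bigg(\frac{T^{1-2/(N-1)}}{\log^4T}\bigg)
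\]
for all sufficiently large $T$. This proves the theorem.\qed

\section{Omitted Details in Section~\ref{sec:special}}\label{app:special}

Suppose that all agents have the same utilities. For the welfare functions of Theorems~\ref{thm:bounded} and~\ref{thm:poly}, the welfare is then the common expected utility, and the marginal regret is the ordinary bandit regret. After rescaling the rewards to $[\frac12,1]$, Lemma~\ref{lem:mab} gives an $\Omega(\sqrt{KT})$ lower bound in both settings for $T\ge K$.

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
The lower bound follows from the observation above and Theorem~\ref{thm:lower2}.

For the upper bound, let $U=[\frac12,1]^N$ and take $p$ as in Eq.~\eqref{eq:clip}. On $U$ we have $\|\nabla f\|_1\le2$. With $c=\frac12$, every patch has $A\ge4^{-N}$ and $\|\theta^Q(y)\|_1\le C$. So Lemma~\ref{lem:dual} gives $|H_i|\le Cp_i$ on every patch. Construct $w$ from Lemma~\ref{lem:smooth} as in Eq.~\eqref{eq:norm}. By (i), $|P_i^Q|\le Bp_i\le Bp_i^{1/2}$ for a constant $B$ that depends only on $N$. Hence $(p,w)\in\calX$, and Eq.~\eqref{eq:value} holds as before.

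The zero frequency satisfies $|\wh P_i^Q(0)|^2\le B^2p_i^2$. For the other frequencies, use (iii) with $p_iA^{2-N/k}\le Cp_i$. This gives
\[
\|w_i\|^2/p_i=\otil\big(KR^{(N-5)_+}\big)=\otil\big(K\eps^{2-\rho'}\big).
\]
Lemmas~\ref{lem:net} and~\ref{lem:omd} now give $\Reg=\otil(K\eps T+K/\eps+K^2\eps^{1-\rho'})$. Substituting $\eps=(K/T)^{1/\rho'}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The lower bound was shown above. For the upper bound, take $p$ as in Eq.~\eqref{eq:clip}. The function $f$ is $1$-Lipschitz for $\|\cdot\|_\infty$, so Lemma~\ref{lem:dual} with $c_0=0$ gives $|H_i(\theta_s)|\le2p_i$. Let $w_i=(H_i(\theta_s))_{s\in[M]}$. Then $(p,w)\in\calX$, $\sum_tG_t(p,w)\ge TV_p(\wh\mu)$, and $\sum_i\|w_i\|^2/p_i\le4M$. By Lemma~\ref{lem:omd} and Eq.~\eqref{eq:clip},
\[
\Reg\le6K\eps T+\frac{10K\log(1/\eps)+4M}\eps.
\]
The stated $\eps$ satisfies $\log(1/\eps)\le\log T$, and substituting it gives the bound.
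\end{proof}

\section{Auxiliary Lemmas}

We use the following two standard results.

\begin{lemma}[Jackson kernel; {\citealp[Chapter~7]{devore}}]\label{lem:jackson}
There is an absolute constant $C_0$ such that for every integer $R\ge1$, some even, nonnegative trigonometric polynomial of degree at most $R$ is a probability density on $[-\pi,\pi]$ with second moment at most $C_0/R^2$. One may take the density proportional to $\big(\sin(kv/2)/\sin(v/2)\big)^4$ with $k=\lfloor R/2\rfloor+1$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem~5.1]{auer}}]\label{lem:mab}
For every $K\ge2$, every horizon $T$, and every $K$-armed bandit algorithm, there is a sequence of rewards in $[0,1]$ on which the expected regret against the best arm is at least $\frac1{20}\min\{\sqrt{KT},T\}$.
\end{lemma}

\end{document}
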